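# The exact speed of failure of mean-field theory in asymmetric random recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a noisy discrete time network of $N$ neurons, with a bounded monotone activation function and i.i.d. sub-gaussian couplings, up to a fixed time $T\ge2$. Mean-field theory predicts that, once the couplings and thresholds are fixed, typical neurons are almost independent, and that their potentials are almost gaussian around their means, with a self-consistent covariance. We prove that the networks which violate this prediction have probability at most $\exp(-cN^{1+1/T})$. For every such coupling law and every non-degenerate i.i.d. initial condition, we construct a set of networks of probability at least $\exp(-CN^{1+1/T})$ on which independence fails. We also find the order of the logarithmic upper tail of the largest eigenvalue of the covariance matrix of the neurons. For a fixed normalized coupling law, this tail is exponentially small if and only if the law is sub-gaussian.

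## 1. Introduction

The mean-field theory of random recurrent networks goes back to Amari [1], who based it on the asymptotic independence of the neurons. Geman and Hwang [12] turned this hypothesis into a mathematical problem. Sompolinsky, Crisanti and Sommers [17] in continuous time, and Cessac *et al.* [8] in discrete time, used the resulting equations to describe the onset of chaos.

Ben Arous and Guionnet [4, 13] proved such equations for asymmetric spin glasses by large deviations. With a fixed number of replicas, they also studied a spin for a given realization of the disorder. Moynot and Samuelides [16] treated discrete time neural networks. Under a condition (C) of gaussian domination on the couplings, they showed that the averaged probability of a deviation from the mean-field limit is at most $e^{-bN}$. By Markov's inequality, the theory therefore holds for all networks outside a set of exponentially small probability.

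Later works extended the class of models [7] and proved universality in continuous time [10, 18]; see [18] for a survey. Recently, Arnese and Hu [2] obtained a bound of order $e^{-c\delta^2N}$ for a deviation $\delta$ of the noise-averaged empirical measure. Their result concerns sign-symmetric Langevin dynamics whose couplings satisfy a transport inequality. All the estimates of the exceptional set that we know have speed at most $N$.

Our purpose is to find how far this estimate can be improved in the model of [16]. At a cost of order $N$, the couplings can shift the mean potentials of the neurons (Remark 5.4). We show that nothing else happens to typical neurons until the cost reaches $N^{1+1/T}$: they remain independent and gaussian, and the mean-field equations still give their covariance from their means. At cost $N^{1+1/T}$, independence itself can fail. For odd activation functions, symmetric initial laws and zero thresholds, the means vanish, so this is the exact speed for the usual mean-field description.

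The exponent has a simple origin. The initial condition has fluctuations of order $N^{-1/2}$. A rank-one component of strength $\lambda$ in the couplings costs $N\lambda^2$, and multiplies one of these fluctuations by about $\lambda$ at each step. The fluctuation becomes macroscopic at time $T$ when $\lambda^T\approx\sqrt N$. The same kind of mechanism gives the speed $N^{1+2/p}$ for the trace of the $p$-th power of a Wigner matrix (Meckes and Szarek [15], Augeri [3]). Low-rank components are also a familiar source of collective activity in neural networks [14].

The main task is to exclude every cheaper mechanism, although the couplings may be discrete and the activation function discontinuous. We use the product formula for the averaged density from [4, 16], and we set aside a few exceptional neurons as in [16]. We do so for a number of replicas which grows almost like $N^{1/T}$. The use of the replica number to probe rare disorder comes from statistical physics [9].

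Section 2 presents the model and the results. In section 3 we prove a variance inequality for a fixed network. Section 4 contains the upper bound, and section 5 the construction which matches it. In the appendix we show that condition (C) is necessary for the tail estimate.

## 2. The model and the main results

We fix an integer $T\ge2$ and real numbers $\sigma>0$, $J>0$, $\tau\ge0$, $\bar J$, $\bar\theta$. The activation function $f:\mathbb R\to[-1,1]$ is nondecreasing and not constant. This covers the sigmoids of [16] and the step function of McCulloch and Pitts. The initial law $\mu_0$ is a probability on $[-1,1]$ which is not a Dirac mass.

The coupling matrix $W=(J_{ji})$ is given by
$$J_{ji}=\frac{\bar J}N+\frac J{\sqrt N}\,\xi_{ji},$$
where the $\xi_{ji}$ are i.i.d., centered and of variance one. Their law $\nu$ may depend on $N$. Except in Theorem 2.4, we assume the condition of [16], which here reads
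$$\exists a>0,\qquad \sup_N\int e^{a x^2}d\nu(x)<\infty. \tag{C}$$
The thresholds $\theta_j$ are i.i.d. with law $\mathcal N(\bar\theta,\tau^2)$, and independent of $W$. A *network* is a pair $\omega=(W,\theta)$, and its law is denoted by $\gamma$.

For a given network, the potentials and the states are defined for $1\le t\le T$ by
$$U(t)=WX(t-1)+\theta+B(t),\qquad X_j(t)=f(U_j(t)).$$
The $X_j(0)$ have law $\mu_0$, the $B_j(t)$ have law $\mathcal N(0,\sigma^2)$, and all of them are independent. The symbols $P_\omega$, $E_\omega$, $\mathrm{Cov}_\omega$, $\mathrm{Law}_\omega$ refer to this randomness only. We set
$$Y_j=(X_j(0),U_j(1),\dots,U_j(T)),\qquad m(t)=E_\omega X(t),\qquad h(t)=E_\omega U(t).$$

We now write the mean-field equations with prescribed means $h$. Let $Z\sim\mathcal N(0,\Delta)$ be a vector of $\mathbb R^T$. Let $\bar X_j(0)\sim\mu_0$ be independent of $Z$, and let $\bar X_j(t)=f(h_j(t)+Z(t))$. We require
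$$\Delta(t,t')=\sigma^2\mathbf 1_{t=t'}+\frac{J^2}N\sum_{j=1}^N\mathrm{Cov}\big(\bar X_j(t-1),\bar X_j(t'-1)\big). \tag{1}$$
This determines $\Delta$ by induction on time. The predicted law of $Y_j$ is $Q_j=\mu_0\otimes\mathcal N(h_j,\Delta)$.

A *box* is a product of intervals, and $\rho(P,P')$ is the supremum of $|P(R)-P'(R)|$ over all boxes $R$. The error of the prediction for $k$ typical neurons is
$$D_k(\omega)=\frac1{N^k}\sum_{j_1,\dots,j_k}\rho\big(\mathrm{Law}_\omega(Y_{j_1},\dots,Y_{j_k}),\,Q_{j_1}\otimes\dots\otimes Q_{j_k}\big).$$
Throughout, $c$ and $C$ are positive constants which may depend on the data of the model, including $T$, but not on $N$.

**Theorem 2.1.** *(a) For every $k\ge1$ and $\delta>0$, there is $c>0$ such that, for $N$ large enough,*
$$\gamma(D_k>\delta)\le\exp(-cN^{1+1/T}).$$
*(b) There are $\delta_0>0$ and $C$ such that, for $N$ large enough and every $k\geq 2$,*
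$$\gamma(D_k>\delta_0)\ge\exp(-CN^{1+1/T}).$$
*Assertion (b) remains true if the $Q_j$ are replaced by arbitrary laws depending on $\omega$.*

Thus no description by independent neurons can hold with a better speed.

**Corollary 2.2.** *Suppose that $f$ is odd, $\mu_0$ is symmetric and $\bar\theta=\tau=0$. Then Theorem 2.1 holds with all the $Q_j$ equal to the deterministic law $\mu_0\otimes\bigotimes_{t=1}^T\mathcal N(0,v_t)$, where*
$$v_1=\sigma^2+J^2\int x^2d\mu_0,\qquad v_{t+1}=\sigma^2+J^2\int f^2\,d\mathcal N(0,v_t).$$

Indeed, $P_\omega$ is then invariant under a global change of sign. Hence $h=0$ for every $W$, and the solution of (1) is diagonal.

Let $\chi(\omega)$ be the largest eigenvalue of the $N\times N$ matrix $\mathrm{Cov}_\omega(X(T))$. It lies between $0$ and $N$.

**Theorem 2.3.** *There are constants $r_0,c,C$ such that, for $N$ large enough and all $r\in[r_0,cN]$,*
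$$\exp(-CNr^{1/T})\le\gamma(\chi\ge r)\le\exp(-cNr^{1/T}).$$

**Theorem 2.4.** *Suppose that $\nu$ does not depend on $N$ and does not satisfy (C). Then, for every $r>0$,*
$$\limsup_{N\to\infty}\frac1N\ln\gamma(\chi\ge r)=0.$$

## 3. A variance inequality for a fixed network

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the euclidean, operator and Frobenius norms, and $g_S$ for the density of $\mathcal N(0,S)$. We use the Efron–Stein, Hoeffding, Pinsker and gaussian Poincaré inequalities [6], and elementary facts on nets and sub-gaussian variables [19].

### 3.1. Preliminaries

By (C), there is a constant $v$ with the following property. If a law has density at most $2$ with respect to $\nu$, then its centered version has Laplace transform at most $e^{vz^2/2}$.

**Lemma 3.1.** *There are constants $K\ge1$ and $\kappa>0$ with the following property. Suppose that the $\xi_{ji}$ are independent and satisfy $Ee^{z\xi_{ji}}\le e^{vz^2/2}$ for all real $z$. For every $\Lambda\ge0$, with probability at least $1-e^{-N-\kappa N\Lambda^2}$, one can write*
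$$W=W_0+A,\qquad\|W_0\|\le K,\qquad\|A\|_F\le\Lambda. \tag{2}$$

A matrix which satisfies (2) will be called *$\Lambda$-tame*.

*Proof.* The sum $S_p$ of the $p$ largest squared singular values of $W$ is the supremum of $\|WV\|_F^2$ over the $N\times p$ matrices with $\|V\|\le1$. This ball has a $\frac12$-net, in operator norm, with at most $5^{Np}$ points. With $\Xi=(\xi_{ji})$, it follows that
$$S_p\le4\max_{\rm net}\|WV\|_F^2\le8\bar J^2+\frac{8J^2}N\max_{\rm net}\|\Xi V\|_F^2 .$$
If $\xi$ is a row of $\Xi$ and $G$ is a standard gaussian vector of $\mathbb R^p$, then
$$Ee^{|\xi V|^2/4v}=Ee^{\xi VG/\sqrt{2v}}\le Ee^{|VG|^2/4}\le2^{p/2}.$$
The rows are independent. So $P(S_p\ge y)\le8^{Np}e^{-\kappa N(y-8\bar J^2)}$, with $\kappa=1/(32vJ^2)$.

Choose $K\ge 1$ such that $\kappa(K^2-8\bar J^2)\ge2+\ln8$, and define $W_0$ by truncating the singular values of $W$ at $K$. If $\|W-W_0\|_F>\Lambda$ and exactly $p\ge1$ singular values exceed $K$, then $S_p\ge pK^2+\Lambda^2$. This has probability at most $e^{-2pN-\kappa N\Lambda^2}$, and we sum over $p$. □

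The next lemma replaces the chain rule, which is not available since $f$ may jump. We denote the columns of $W$ by $W_{\cdot i}$.

**Lemma 3.2.** *Let $\varphi:\mathbb R^N\to\mathbb R$ be bounded and measurable, and let $B\sim\mathcal N(0,\sigma^2I)$. Set $G(z)=E\varphi(z+B)$ and $V=\sup_z\mathrm{Var}\,\varphi(z+B)$. If $W$ is $\Lambda$-tame with $\Lambda\ge1$, then for all $z$ and all $\delta_1,\dots,\delta_N\in[-2,2]$,*
$$\sum_i\big(G(z+\delta_iW_{\cdot i})-G(z)\big)^2\le C\Lambda^2V .$$

*Proof.* We have $\langle\nabla G(z),u\rangle=\sigma^{-2}\mathrm{Cov}(\varphi(z+B),\langle u,B\rangle)$, so $|\nabla G|^2\le V/\sigma^2$. If $|W_{\cdot i}|>2K$, then $|W_{\cdot i}|\le2|A_{\cdot i}|$. These columns therefore contribute at most $16\Lambda^2V/\sigma^2$.

For the other columns, put $u_i=\delta_iW_{\cdot i}/\sigma$ and $L_i=\exp(\langle u_i,B\rangle/\sigma-|u_i|^2/2)$. The $i$-th increment of $G$ equals $\mathrm{Cov}(\varphi(z+B),L_i)$. By Cauchy–Schwarz, the sum of the squares of these increments is at most $V\|\mathrm{Cov}(L)\|$.

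Now $\mathrm{Cov}(L_i,L_{i'})=e^{\Gamma_{ii'}}-1$, where $\Gamma$ is the Gram matrix of the $u_i$. The diagonal of $\Gamma$ is bounded by $b=16K^2/\sigma^2$, and $\|\Gamma\|\le C\Lambda^2$. By the Schur product theorem, the $p$-th entrywise power of $\Gamma$ has norm at most $b^{p-1}\|\Gamma\|$. Expanding the exponential, we get $\|\mathrm{Cov}(L)\|\le e^b\|\Gamma\|$. □

### 3.2. Propagation of the variance

**Proposition 3.3.** *Let $W$ be $\Lambda$-tame with $\Lambda\ge1$, let $\theta$ be arbitrary, and let $0\le t\le T$. Consider*
$$F=\sum_j\varphi_j(Y_j(0),\dots,Y_j(t))+\psi(X(t)),$$
*where all the functions are bounded and measurable. Suppose that, for all $x,x'\in[-1,1]^N$,*
$$\sum_j\|\varphi_j\|_\infty^2+\sum_i\big(\psi(x^{(i)})-\psi(x)\big)^2\le\alpha,$$
*where $x^{(i)}$ is $x$ with $x_i$ replaced by $x'_i$. Then*
$$\mathrm{Var}_\omega F\le C\alpha\Lambda^{2t},\qquad E_\omega\mathrm{Var}_\omega(F\mid X(0))\le C\alpha\Lambda^{2t-2}.$$

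*Proof.* Let $F_l(y(0),\dots,y(l))$ be the conditional expectation of $F$ given the path up to time $l$. It is defined everywhere by the transition kernel. Put $V_0=\mathrm{Var}\,F_0(X(0))$ and, for $1\le l\le t$,
$$V_l=\sup_{y(0),\dots,y(l-1),\,z}\mathrm{Var}\,F_l(y(0),\dots,y(l-1),z+B).$$
The Efron–Stein inequality gives $V_t\le C\alpha$.

For $l<t$, let $x(l)$ be the vector of states associated with $y(l)$. Then
$$F_l(y(0),\dots,y(l))=E\,F_{l+1}\big(y(0),\dots,y(l),\,Wx(l)+\theta+B\big).$$
A change of $y_i(l)$ has two effects. If the last argument is kept fixed, the right side changes by at most $2\|\varphi_i\|_\infty$, by the Markov property. Moreover, the last argument is translated by $\delta_iW_{\cdot i}$, with $|\delta_i|\le2$. Efron–Stein and Lemma 3.2 give
$$V_l\le C\alpha+C\Lambda^2V_{l+1}.$$
Hence $V_l\le C\alpha\Lambda^{2(t-l)}$. By orthogonality of martingale increments, the two quantities to be estimated are at most $\sum_{l\ge0}V_l$ and $\sum_{l\ge1}V_l$. □

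Taking $F=\langle u,X(T)\rangle$ with $|u|=1$, we see that $\chi\le C\Lambda^{2T}$ when $W$ is $\Lambda$-tame. Together with Lemma 3.1, this proves the upper bound of Theorem 2.3.

## 4. The upper bound

### 4.1. Reduction to one neuron

A nondecreasing function $\varphi$ with values in $[-1,1]$ equals $-1+\int_{-1}^1\mathbf 1_{\varphi>y}\,dy$, and each set $\{\varphi>y\}$ is an interval. So, if $\varphi$ and $\psi$ are two such functions, each of one coordinate, then
$$|\mathrm{Cov}_P(\varphi,\psi)-\mathrm{Cov}_{P'}(\varphi,\psi)|\le12\,\rho(P,P'). \tag{3}$$

Define $\Delta^\omega$ by the right side of (1), with the true covariances $\mathrm{Cov}_\omega(X_j(t-1),X_j(t'-1))$. Set
$$\widehat Y_j=(X_j(0),U_j-h_j),\qquad q^\omega=\mu_0\otimes\mathcal N(0,\Delta^\omega),\qquad\widehat D=\frac1N\sum_j\rho(\mathrm{Law}_\omega\widehat Y_j,q^\omega).$$
The spectra of $\Delta$ and $\Delta^\omega$ lie in $[\sigma^2,\sigma^2+TJ^2]$.

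For every $k$ and $\delta>0$, there is a finite family $\mathcal R$ of boxes, independent of $N$ and $\omega$, such that for every law $P$,
$$\rho(P,(q^\omega)^{\otimes k})\le\frac\delta2+\max_{R\in\mathcal R}|P(R)-(q^\omega)^{\otimes k}(R)|. \tag{4}$$
To see this, cut each axis into finitely many points and open intervals, the intervals having uniformly small mass under the corresponding marginal of $q^\omega$. Then approximate any box from inside and outside by boxes made of these cells.

**Lemma 4.1.** *For every $k$ and $\delta>0$ there is $C$ such that, if $W$ is $\Lambda$-tame with $\Lambda\ge1$,*
$$D_k\le\frac\delta2+C\Big(\widehat D+\frac{\Lambda^T}{\sqrt N}\Big).$$

*Proof.* Let $e_t$ be the largest entry of $|\Delta-\Delta^\omega|$ with both indices at most $t$. On a compact set of positive definite matrices, the centered gaussian law is a Lipschitz function of its covariance for the total variation distance. So (3) gives $e_1=0$ and $e_{t+1}\le C(\widehat D+e_t)$. We may thus replace $\Delta$ by $\Delta^\omega$ in the definition of $D_k$, with an error at most $C\widehat D$.

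Let $R$ be a box and let $G$ be a random variable with $|G|\le1$. For suitable signs, Proposition 3.3 gives
$$\frac1N\sum_j|\mathrm{Cov}_\omega(\mathbf 1_R(\widehat Y_j),G)|=\mathrm{Cov}_\omega\Big(\frac1N\sum_j\pm\mathbf 1_R(\widehat Y_j),G\Big)\le\frac{C\Lambda^T}{\sqrt N}.$$
We use this to split off the factors of $E_\omega\prod_l\mathbf 1_{R_l}(\widehat Y_{j_l})$ one at a time. The average over $j_1,\dots,j_k$ of the absolute difference between this expectation and $\prod_lq^\omega(R_l)$ is then at most $k(\widehat D+C\Lambda^T/\sqrt N)$. We conclude by (4) and the translation invariance of $\rho$. □

### 4.2. A local bound in growing dimension

**Lemma 4.2.** *Suppose that $d\to\infty$ and $d=o(\sqrt N)$, and put $L=(N/d^2)^{1/4}$. Let $\mathbf X$ be a deterministic $N\times d$ matrix with entries in $[-2,2]$. Let $p_{\mathbf X}$ be the density of $JN^{-1/2}\mathbf X^{\top}\xi+B$, where $\xi\sim\nu^{\otimes N}$ and $B\sim\mathcal N(0,\sigma^2I_d)$ are independent. Put $S=\sigma^2I+\frac{J^2}N\mathbf X^\top\mathbf X$. Then, uniformly in $\mathbf X$ and in $|z|^2\le Ld$,*
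$$p_{\mathbf X}(z)\le e^{o(d)}g_S(z).$$

*Proof.* Let $v_i$ be the $i$-th row of $JN^{-1/2}\mathbf X$, so that $|v_i|\le2J\sqrt{d/N}$. Let $\phi$ be the Laplace transform of $\nu$, and let $u=S^{-1}z$. Fourier inversion for the function $e^{\langle u,\cdot\rangle}p_{\mathbf X}$ gives
$$p_{\mathbf X}(z)\le\frac{e^{-\langle u,z\rangle+\sigma^2|u|^2/2}}{(2\pi)^d}\int_{\mathbb R^d}e^{-\sigma^2|y|^2/2}\prod_i\big|\phi(\langle u,v_i\rangle+\mathrm i\langle y,v_i\rangle)\big|\,dy .$$
By (C), $\ln|\phi(\zeta)|\le\frac12\mathrm{Re}(\zeta^2)+C|\zeta|^3$ in a fixed neighbourhood of $0$.

If $|y|^2\le Ld$, the arguments of $\phi$ are $O(\sqrt L\,d/\sqrt N)=O(L^{-3/2})$. With $\eta=CL^{-3/2}$, the $i$-th factor is then at most
$$\exp\Big(\frac{1+\eta}2\langle u,v_i\rangle^2-\frac{1-\eta}2\langle y,v_i\rangle^2\Big).$$
If $|y|^2>Ld$, we bound this factor by $\phi(\langle u,v_i\rangle)\le\exp(\frac{1+\eta}2\langle u,v_i\rangle^2)$. Therefore
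$$p_{\mathbf X}(z)\le\frac{e^{-\frac{1-\eta}2\langle z,S^{-1}z\rangle}}{(2\pi)^d}\left[\Big(\frac{2\pi}{1-\eta}\Big)^{d/2}(\det S)^{-1/2}+\Big(\frac{4\pi}{\sigma^2}\Big)^{d/2}e^{-\sigma^2Ld/4}\right].$$
We have $\det S\le(\mathrm{tr}S/d)^d\le(\sigma^2+4J^2)^d$ and $L\to\infty$. So the second term is eventually smaller than the first, and
$$p_{\mathbf X}(z)\le2(1-\eta)^{-d/2}e^{\eta Ld/2\sigma^2}g_S(z).$$
Since $\eta L\to0$, the lemma follows. □

### 4.3. A growing number of replicas

**Proposition 4.3.** *For every $\delta>0$ there is $b>0$ with the following property. If the integers $n=n_N$ satisfy $n/\ln N\to\infty$ and $n=o(N^{1/T})$, then for $N$ large enough,*
$$\gamma\big(W\text{ is }\sqrt n\text{-tame},\ \widehat D>\delta\big)\le e^{-bnN}.$$

*Proof. Step 1: freezing the means.* We discard the event $\max_j|\theta_j|>N$, whose probability is at most $e^{-cN^2}$. On the rest of the event under study, $|h_j(t)|\le2N$ for $N$ large.

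Take $\mathcal R$ from (4) with $k=1$, and put $\beta=\delta/(6|\mathcal R|)$. For each remaining $\omega$, there are $R\in\mathcal R$ and signs $\varepsilon_j$ such that
$$\frac1N\sum_j\varepsilon_j\big(P_\omega(\widehat Y_j\in R)-q^\omega(R)\big)\ge3\beta. \tag{5}$$
We divide these networks into $e^{O(N\ln N)}=e^{o(nN)}$ classes. In each class, $R$ and $(\varepsilon_j)$ are constant, and the entries of $m$, $h$ and $\Delta^\omega$ vary by at most $N^{-3}$. It is enough to bound the probability of one class $\mathcal C$. Let $m^*,h^*,\Delta^*,q^*$ be the values at one point of $\mathcal C$. All the estimates below are uniform in $\mathcal C$ and in $\omega\in\mathcal C$.

*Step 2: a typical event for the replicas.* We run $n$ independent trials, indexed by $a$, on the same network. Put $d=nT$. Since $T\ge2$, we have $d=o(\sqrt N)$. Let $\mathbf X,\mathbf Z,\mathbf B$ be the $N\times d$ matrices whose columns of index $(a,t)$ are
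$$X^a(t-1)-m^*(t-1),\qquad U^a(t)-h^*(t),\qquad B^a(t).$$
For $\omega\in\mathcal C$, the identity $h(t)=Wm(t-1)+\theta$ gives
$$\mathbf Z=W_0\mathbf X+A\mathbf X+\mathbf B+\mathbf E, \tag{6}$$
where $\mathbf E$ does not depend on the trials and $\|\mathbf E\|_F=o(1)$. Let $z_j=(z_j^a)_{a\le n}$ be the $j$-th row of $\mathbf Z$, and set
$$S=\sigma^2I+\frac{J^2}N\mathbf X^\top\mathbf X,\qquad S^*=I_n\otimes\Delta^*,\qquad w=\frac{\bar J}N\mathbf X^\top\mathbf 1 .$$
Let $\mathcal G$ be the set of trajectories which satisfy:

(i) $\|\mathbf Z\|_F^2\le C_1nN$ and $|w|\le1$;

(ii) $\sum_j|\ln g_S(z_j-w)-\ln g_{S^*}(z_j)|\le\eta_NnN$;

(iii) $\sum_{j,a}\varepsilon_j\big(\mathbf 1_R(X_j^a(0),z_j^a)-q^*(R)\big)\ge2\beta nN$.

This set depends on the class, but not on $\omega$. We claim that, for a suitable constant $C_1$ and a suitable sequence $\eta_N\to0$, we have $P_\omega^{\otimes n}(\mathcal G)\to1$.

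The sum in (iii) is made of $n$ independent terms bounded by $N$. By (5), each has mean at least $(3\beta-o(1))N$. Indeed, the potentials have densities bounded by $1/\sigma$, so passing to the starred values has a vanishing effect. Chebyshev's inequality gives (iii).

For $t\le T-1$, let $\Sigma_t$ be the matrix of second moments of $X(t)-m^*(t)$. Its trace is at most $4N$, and Proposition 3.3 gives $\|\Sigma_t\|\le Cn^{T-1}$. An entry of $S-S^*$ which involves two different trials has a second moment of the form
$$J^4N^{-2}\,\mathrm{tr}(\Sigma_t\Sigma_{t'})\le Cn^{T-1}/N .$$
An entry which involves one trial, or a coordinate of $w$, has mean $O(N^{-3})$. Its variance is at most $Cn^{T-1}/N$, again by Proposition 3.3. Since $n^T=o(N)$ and $\|A\|_F^2\le n$, we obtain
$$E\|S-S^*\|_F^2=o(n),\qquad E|w|^2=o(1),\qquad E\|A\mathbf X\|_F^2\le Cn^{T+1}=o(nN).$$
Hence, with probability tending to one,
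$$\|S-S^*\|_F^2=o(n),\qquad|w|\le1,\qquad\|A\mathbf X\|_F^2=o(nN),\qquad\|\mathbf B\|\le C\sqrt N. \tag{7}$$
With (6), this gives (i).

To check (ii), put $H=S^{-1}-(S^*)^{-1}$. Both $S$ and $S^*$ dominate $\sigma^2I$. So $\|H\|\le\sigma^{-2}$ and, under (7),
$$\|H\|_F^2\le C\|S-S^*\|_F^2=o(n),\qquad|\ln\det S-\ln\det S^*|\le C\sqrt d\,\|S-S^*\|_F=o(n).$$
Moreover,
$$\frac{J^2}N\|\mathbf XH\|_F^2\le\mathrm{tr}(SH^2)\le\|S^*\|\,\|H\|_F^2+\|S-S^*\|_F\|H\|\,\|H\|_F=o(n).$$
By (6) and (7), it follows that $\|\mathbf ZH\|_F^2=o(nN)$. Therefore
$$\sum_j|\langle z_j,Hz_j\rangle|\le\|\mathbf Z\|_F\|\mathbf ZH\|_F=o(nN).$$
The shift by $w$ contributes at most $C\sum_j(1+|z_j|)=O(N\sqrt n)$. This proves (ii) and the claim.

*Step 3: averaging over the couplings.* For an arbitrary matrix $W$, let $P^*_W$ be the law of $n$ independent trials of the dynamics
$$U(t)=h^*(t)+W\big(X(t-1)-m^*(t-1)\big)+B(t). \tag{8}$$
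For $\omega\in\mathcal C$, the relative entropy between $P_\omega^{\otimes n}$ and $P_W^*$ is $\|\mathbf E\|_F^2/2\sigma^2=o(1)$. So $P_W^*(\mathcal G)\ge\frac12$ for $N$ large.

With respect to $d\pi=d\mu_0^{\otimes nN}d\mathbf Z$, the law $P_W^*$ has density $\prod_jg_{\sigma^2I}(z_j-\mathbf X^\top W_{j\cdot})$, where $W_{j\cdot}$ is the $j$-th row of $W$. Here $\mathbf X$ is a function of the integration variables only. The rows are independent under $\gamma$, so
$$\frac12\gamma(\mathcal C)\le\int P_W^*(\mathcal G)\,d\gamma=\int_{\mathcal G}\prod_jp_{\mathbf X}(z_j-w)\,d\pi. \tag{9}$$

*Step 4: comparison with independent neurons.* On $\mathcal G$, the set $I=\{j:|z_j-w|^2>Ld\}$ has at most $CN/L=o(N)$ elements, by (i). Lemma 4.2 and (ii) bound the integrand of (9) by $e^{o(nN)}$ times
$$\prod_{j\in I}p_{\mathbf X}(z_j-w)\prod_{j\notin I}g_{S^*}(z_j). \tag{10}$$
For a fixed set $I$, the function (10) is a probability density. It describes the following system. The variables $(X_j^a(0),z_j^a)$, for $j\notin I$ and $a\le n$, are i.i.d. with law $q^*$. The neurons of $I$ follow (8), with independently drawn rows shared by all the trials.

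Condition (iii) forces the sum over $j\notin I$ to exceed $\beta nN$. By Hoeffding's inequality, this has probability at most $e^{-2\beta^2nN}$ under (10). Summing over the possible sets $I$, we obtain
$$\gamma(\mathcal C)\le2^{N+1}e^{o(nN)}e^{-2\beta^2nN}.$$
The proposition follows with $b=\beta^2$. □

*Proof of Theorem 2.1(a).* We combine Proposition 4.3 with Lemmas 3.1 and 4.1, taking $\Lambda=\sqrt n$. This gives $b'>0$ such that, for every sequence $n$ as above, $\gamma(D_k>\delta)\le e^{-b'nN}$ for $N$ large.

Suppose that (a) is false. Then $\gamma(D_k>\delta)\ge\exp(-\epsilon_NN^{1+1/T})$ along a subsequence, with $\epsilon_N\to0$. We may assume that $\epsilon_N\ge1/\ln N$. The choice $n=\lceil\sqrt{\epsilon_N}\,N^{1/T}\rceil$ gives a contradiction. □

## 5. The lower bound

### 5.1. A tilted law for the couplings

In this section, $N$ is large and $1\le\lambda\le N^{1/(2T)}$. The constants do not depend on $\lambda$. We write $\mathcal H$ for the relative entropy.

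**Lemma 5.1.** *For $\varepsilon\in\{-1,0,1\}$, there is a law $\nu^\varepsilon$ on $[-\ln N,\ln N]$ with mean $\varepsilon\lambda/(J\sqrt N)$ and variance $1+o(1)$, such that $d\nu^\varepsilon/d\nu\le2$ and $\mathcal H(\nu^\varepsilon|\nu)\le C\lambda^2/N$.*

*Proof.* Let $\nu'$ be $\nu$ conditioned on this interval, with mean $a'$ and variance $v'$. By (C), the discarded mass, $a'$ and $v'-1$ are all $O(N^{-2})$. Put $u=\varepsilon\lambda/(J\sqrt N)-a'$, so that $u=O(N^{-1/4})$, and set
$$d\nu^\varepsilon(x)=\big(1+u(x-a')/v'\big)\,d\nu'(x).$$
The density tends uniformly to $1$, and the mean is $a'+u$. Finally, $\mathcal H(\nu^\varepsilon|\nu)\le u^2/v'+O(N^{-2})$. □

Fix a vector $s$ with $\lfloor N/2\rfloor$ coordinates equal to $1$, as many equal to $-1$, and one equal to $0$ if $N$ is odd. Let $\tilde\gamma$ be the law of the network when the $\xi_{ji}$ are independent with laws $\nu^{s_js_i}$. The thresholds are unchanged. Then $\mathcal H(\tilde\gamma|\gamma)\le CN\lambda^2$. The entropy inequality $\tilde\gamma(\mathcal E)\ln(1/\gamma(\mathcal E))\le\mathcal H(\tilde\gamma|\gamma)+\ln2$ shows that
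$$\tilde\gamma(\mathcal E)\ge\tfrac14\quad\Longrightarrow\quad\gamma(\mathcal E)\ge e^{-CN\lambda^2}. \tag{11}$$

Write $W=W'+\frac\lambda Nss^\top$. Under $\tilde\gamma$, Lemma 3.1 applies to $W'$. So, for a suitable $C_0$, the event
$$\Omega_0=\{\|W'\|\le K,\ |\theta|^2\le C_0N\}$$
has probability at least $1-2e^{-N}$. On $\Omega_0$, the matrix $W$ is $\lambda$-tame.

We shall follow the overlap $M_t=\frac1N\langle s,X(t)\rangle$, which adds $\lambda M_ts_j$ to the next potential of neuron $j$. We write $\tilde E$ for the expectation over both $\tilde\gamma$ and the dynamics.

### 5.2. Amplification of the initial fluctuation

We first check that this additional input does not saturate the neurons.

**Lemma 5.2.** *For $t\le T-1$, we have $\lambda^2\tilde EM_t^2\le C$.*

*Proof.* A permutation which exchanges $\{s=1\}$ and $\{s=-1\}$ preserves $\tilde\gamma$. Hence $\tilde EM_t=0$. With $b(\omega)=E_\omega M_t$, it follows that
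$$\tilde EM_t^2=\tilde E\,\mathrm{Var}_\omega M_t+\mathrm{Var}_{\tilde\gamma}\,b .$$
Put $M^\circ=M_t-E_\omega(M_t|X(0))$ and $V(\omega)=E_\omega(M^\circ)^2$. On $\Omega_0$, Proposition 3.3 gives $\mathrm{Var}_\omega M_t\le C\lambda^{2t}/N$ and $V\le C\lambda^{2t-2}/N$. Outside $\Omega_0$, both are at most $1$.

Resampling $J_{ji}$ changes it by some $\delta_{ji}$, with $|\delta_{ji}|\le2J\ln N/\sqrt N$. The corresponding likelihood ratio is
$$L_{ji}=\exp\sum_{l=1}^T\Big(\frac{\delta_{ji}X_i(l-1)B_j(l)}{\sigma^2}-\frac{\delta_{ji}^2X_i(l-1)^2}{2\sigma^2}\Big).$$
Since $E_\omega(L_{ji}|X(0))=1$, the change of $b$ is $E_\omega[M^\circ(L_{ji}-1)]$. We also have
$$E_\omega(L_{ji}-1)^2\le e^{T\delta_{ji}^2/\sigma^2}-1\le C(\ln N)^2/N.$$
For $j\ne j'$, the product $L_{ji}L_{j'i}$ is again a likelihood ratio. So, for fixed $i$, the variables $L_{ji}-1$ are orthogonal. By Bessel's inequality, the sum over $i$ and $j$ of the squared changes of $b$ is at most $C(\ln N)^2V$.

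In the same way, $\partial b/\partial\theta_j=\sigma^{-2}E_\omega[M^\circ\sum_lB_j(l)]$, so that $|\nabla_\theta b|^2\le CV$. We tensorize the variance, using Efron–Stein for the couplings and the gaussian Poincaré inequality for the thresholds. This gives $\mathrm{Var}_{\tilde\gamma}\,b\le C(\ln N)^2\tilde EV$. Therefore
$$\lambda^2\tilde EM_t^2\le C\,\frac{\lambda^{2T}+(\ln N)^2\lambda^{2T-2}}N\le C\big(1+(\ln N)^2N^{-1/T}\big).\qquad\square$$

**Proposition 5.3.** *There are $\lambda_0$ and $c_*>0$ such that, for $N$ large enough and $\lambda_0\le\lambda\le N^{1/(2T)}$,*
$$\tilde\gamma(\chi\ge c_*\lambda^{2T})\ge\tfrac14 .$$

*Proof.* Let $\bar f=f*g_{\sigma^2}$. All its derivatives are bounded. Moreover $\bar f'>0$ everywhere, because $f$ is nondecreasing and not constant. Define
$$\Phi(x,y)=\frac1N\sum_js_j\,\bar f\big((W'x+\theta)_j+ys_j\big).$$
Given $\omega$ and $X(t)$, the variable $M_{t+1}$ has mean $\Phi(X(t),\lambda M_t)$ and variance at most $1/N$.

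Consider two independent trials $X,X'$ on a network of law $\tilde\gamma$. By the central limit theorem and Lemma 5.2, there are $c_0,R_0>0$ such that, with probability at least $0.8$,
$$|M_0-M_0'|\ge c_0/\sqrt N,\qquad\lambda|M_t|\le R_0,\quad\lambda|M'_t|\le R_0\quad(t<T). \tag{12}$$
On $\Omega_0$ we have $|W'x+\theta|^2\le CN$ for all $x\in[-1,1]^N$. At least half of the coordinates of this vector are thus bounded by a constant. Hence there is $c_1>0$ such that
$$\partial_y\Phi(x,y)\ge c_1\qquad\text{for }|y|\le R_0. \tag{13}$$

We next control the dependence on $x$. Both $\Phi(\cdot,y)$ and $\partial_y\Phi(\cdot,y)$ have the form $\psi(x)=\frac1N\sum_j\psi_j((W'x)_j)$, with $|\psi_j'|,|\psi_j''|\le C$. By Taylor's formula, changing $x_i$ by $\delta_i\in[-2,2]$ changes $\psi$ by
$$\frac{\delta_i}N(W'^\top u)_i+O\big(|W'_{\cdot i}|^2/N\big),\qquad u_j=\psi_j'((W'x)_j).$$
On $\Omega_0$, the sum of the squares of these changes is at most $C/N$.

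Put $\Psi_t(y)=\Phi(X(t),y)-\Phi(X'(t),y)$. By Proposition 3.3, on $\Omega_0$, both $\Psi_t(y)$ and $\partial_y\Psi_t(y)$ have second moment at most $C\lambda^{2t}/N$. The same bound, with another constant, holds for
$$\sup_{|y|\le R_0}|\Psi_t(y)|\le|\Psi_t(0)|+\int_{-R_0}^{R_0}|\partial_y\Psi_t(y)|\,dy .$$
We combine this with (13) and Chebyshev's inequality. For a suitable $C_2$, with probability at least $\frac12$, (12) holds and
$$|M_{t+1}-M'_{t+1}|\ge c_1\lambda|M_t-M_t'|-C_2\lambda^t/\sqrt N\qquad(t<T).$$
The numbers $x_t=\sqrt N\lambda^{-t}|M_t-M'_t|$ then satisfy $x_0\ge c_0$ and $x_{t+1}\ge c_1x_t-C_2/\lambda$. If $\lambda_0$ is large enough, this implies $x_T\ge c_3$, where $c_3=c_0c_1^T/2$.

It follows that the networks for which $P_\omega^{\otimes2}(x_T\ge c_3)\ge\frac14$ have $\tilde\gamma$-probability at least $\frac14$. For each of them,
$$\chi\ge N\,\mathrm{Var}_\omega M_T=\frac N2E_\omega^{\otimes 2}(M_T-M'_T)^2\ge\frac{c_3^2}8\lambda^{2T}.\qquad\square$$

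*End of the proof of Theorem 2.3.* For $c_*\lambda_0^{2T}\le r\le c_*N$, we take $\lambda=(r/c_*)^{1/(2T)}$ and apply (11). □

*Proof of Theorem 2.1(b).* The event $\{\chi\ge c_*N\}$ has probability at least $\exp(-CN^{1+1/T})$. The Frobenius norm dominates the operator norm, and the covariances are bounded by $1$. So, on this event,
$$\frac1{N^2}\sum_{i,j}|\mathrm{Cov}_\omega(X_i(T),X_j(T))|\ge c_*^2 .$$
Under any product law $Q_i\otimes Q_j$, the corresponding covariance is zero. By (3), we get $D_k\ge D_2\ge c_*^2/12$, whatever the laws $Q_j$ are. □

**Remark 5.4.** The means $h$ cannot in general be replaced by their typical distribution. Suppose that $\int x\,d\mu_0>0$, as in [16]. Give every $\xi_{ji}$ the law $\nu^{1}$ of Lemma 5.1, with $\lambda=1$. The entropy cost is $O(N)$. Given $X(0)$, the $U_j(1)$ are then i.i.d. under the averaged law. By the central limit theorem, their empirical law tends to the gaussian law predicted in [16], shifted by $\int x\,d\mu_0$. The entropy inequality then shows that $\frac1N\sum_jm_j(1)$ exceeds its predicted value by a fixed amount with $\gamma$-probability at least $e^{-CN}$.

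## 6. Appendix: about the necessity of condition (C)

We prove Theorem 2.4. The idea is that a few large couplings out of one neuron correlate all their targets.

Since (C) fails, we have $\limsup_p4^{-p}\ln\nu(2^p\le|x|<2^{p+1})=0$. So there are a sign $\varepsilon$ and a subsequence of sizes $N=4^p$ along which
$$\nu(\sqrt N\le\varepsilon x<2\sqrt N)=e^{-o(N)}.$$
Fix an integer $\ell$, and condition $\xi_{21},\dots,\xi_{\ell+1,1}$ to lie in this set. The conditioning event has probability $e^{-o(N)}$. For $N$ large, it implies $\varepsilon J_{j1}\in[J/2,3J]$ for $2\le j\le\ell+1$. Let $\mathbb P$ be the conditioned joint law of the network and the dynamics.

Let $y_j(t)=\theta_j+\sum_iJ_{ji}X_i(t-1)$, where the sum runs over the unconditioned entries of row $j$. We claim that these variables are tight, uniformly in $N$, $\ell$, $j$ and $t$.

Consider the dynamics in which $y_j$ is removed from the input of neuron $j$. Its trajectory is independent of $\theta_j$ and of these entries. So $y_j(t)$ has second moment at most $C$ under this dynamics. Let $L$ be the likelihood ratio of the true dynamics with respect to this one, up to time $t-1$. Then $L^2$ is the product of another likelihood ratio and $\exp(\sum_{l<t}y_j(l)^2/\sigma^2)$. By Cauchy–Schwarz,
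$$\mathbb P\Big(|y_j(t)|>R',\ \max_{l<t}|y_j(l)|\le R\Big)\le Ce^{TR^2/2\sigma^2}/R' .$$
The claim follows by induction on $t$.

Choose $R$, independent of $\ell$, such that $\mathbb P(|y_j(t)|>R)\le\frac18$. Let $\mathcal E$ be the event that $|y_1(T-1)|\le R$, and that $|y_j(T)|\le R$ for at least half of the indices $2\le j\le\ell+1$. By Markov's inequality, $\mathbb P(\mathcal E)\ge\frac12$.

Let $\mathcal F$ be generated by $\omega$, the path up to time $T-2$, and the $B_i(T-1)$ with $i\ne1$. The variables which define $\mathcal E$ are $\mathcal F$-measurable. On $\mathcal E$ we have $\mathrm{Var}(X_1(T-1)|\mathcal F)\ge c$.

Put $F=\sum_{j=2}^{\ell+1}X_j(T)$. Its conditional mean given $\mathcal F$ and $X_1(T-1)=x$ is
$$\sum_{j=2}^{\ell+1}\bar f(y_j(T)+J_{j1}x).$$
All the terms are monotone in the same direction. On $\mathcal E$, the slope of the sum is at least $c\ell$ in absolute value for $x\in[-1,1]$. Hence $\mathrm{Var}(F|\mathcal F)\ge c\ell^2$ on $\mathcal E$, with $c$ independent of $\ell$.

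The networks for which $P_\omega(\mathcal E)\ge\frac14$ have conditional probability at least $\frac14$. They satisfy $\chi\ge\mathrm{Var}_\omega(F)/\ell\ge c\ell/4$. It remains to choose $\ell\ge4r/c$. □

## 7. Conclusion and perspectives

Under the tail condition of Moynot and Samuelides, and with noise, the description of typical neurons as independent and gaussian around their means fails with probability $\exp(-\Theta(N^{1+1/T}))$, for any small enough tolerance. The speed is the same for gaussian and discrete couplings, for couplings diluted at a fixed rate, and for smooth and binary neurons.

Our upper and lower constants do not match, and we have not proved a large deviations principle at this speed. The proofs also use $\sigma>0$ and a fixed horizon in an essential way. It would be interesting to know the speed for noiseless binary neurons, and for couplings with tails heavier than gaussian.
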